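# A Short Proof of the Limit Theorem for the Deepest Point of a Spherically Symmetric Planar Sample

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Consider a sample from a spherically symmetric distribution on $\mathbf R^2$ whose marginal distribution function has a positive, finite derivative at the center. Nolan showed that the point of greatest halfspace depth, centered and multiplied by $\sqrt n$, converges in distribution to the solution of a max-min problem for a Gaussian process on the circle. We give a short proof from the classical Donsker theorem on $[0,1]$ and a binomial tail bound. Monotonicity confines the estimator directly to a small polygon about its limit. Neither a preliminary proof of consistency, nor a rate of convergence, nor an argmax theorem is needed.

## Introduction

The limit law of the sample median on the line can be found without first proving consistency. One evaluates the empirical distribution function on either side of the proposed limit, and monotonicity traps the median in between. This paper shows that the same argument works for the deepest point of a spherically symmetric sample in the plane, with a polygon in place of the interval.

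Halfspace depth goes back to Tukey (1975), and the deepest point was studied as a location estimator by Donoho (1982). Nolan (1988) found its limit distribution in the plane; see also Nolan (1999). Her 1988 proof obtains consistency from a uniform law of large numbers, and then the $\sqrt n$ rate from the central limit theorem for Vapnik-Červonenkis classes. It ends with the continuous mapping theorem, which requires showing that the limiting maximizer is almost surely unique. Bai and He (1999) treated higher dimensions, and Massé (2002) relaxed the symmetry assumption. To our knowledge, the later proofs also begin by localizing the estimator and rely on empirical process theory for half spaces. We prove Nolan's theorem without these steps. We do not treat the extensions.

Let $P$ be a distribution on $\mathbf R^2$ that is spherically symmetric about 0, and let $S$ be the unit circle. If $\xi$ has distribution $P$, then the distribution function $F$ of $u'\xi$ is the same for all $u\in S$. By the value of the marginal density at 0 we mean the derivative $F'(0)$, as in Nolan's Taylor expansion. The Remarks show that the value obtained by integrating a joint density will do equally well.

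Write $P_n$ for the empirical measure of $n$ independent observations from $P$, and put $H_{u,t}=\{x:u'x\ge u't\}$. The depth of $t$ is

$$(1)\qquad \inf_{u\in S}P_nH_{u,t}.$$

It takes finitely many values, so it has a maximizer. Let $T_n$ be a maximizer selected by any measurable rule.

## Main Result

**(2) Theorem** (Nolan 1988): *Let $P$ be spherically symmetric about 0 in $\mathbf R^2$, with $F'(0)=p_0$ and $0<p_0<\infty$. Let $Z$ be the centered Gaussian process on $S$ with continuous paths and covariance*

$$(3)\qquad \mathbf E\,Z(u)Z(v)=\frac14-\frac{\arccos(u'v)}{2\pi}.$$

*Then, almost surely, the function $m(t)=\min_{u\in S}[Z(u)-p_0u't]$ has a unique maximizer $\tau$. Moreover, $\sqrt n\,T_n$ converges in distribution to $\tau$.*

To see where $m$ comes from, define

$$W_n(u,a)=\sqrt n\,\Big(P_n\{x:u'x\ge a/\sqrt n\}-\tfrac12\Big),\qquad u\in S,\ a\in\mathbf R .$$

The point $t_n=\sqrt n\,T_n$ maximizes $\inf_uW_n(u,u't)$ over $t$. We will construct the samples so that, almost surely,

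$$(4)\qquad W_n(u,a)\to Z(u)-p_0a\quad\text{uniformly for } u\in S \text{ and } a \text{ in any bounded set.}$$

This limit concerns only bounded $a$. However, $W_n(u,a)$ is nonincreasing in $a$ on the whole line, and that will dispose of all other values.

**Proof of (2):** We first establish (4). We then examine the directions in which the minimum defining $m$ is attained, and finally use those directions to trap $t_n$.

Two classical results are quoted. The first is Donsker's theorem in almost sure form (Theorem 3.1.1, Shorack and Wellner 1986). On some probability space there are a Brownian bridge $B$ with continuous paths and, for each $n$, independent uniform $(0,1)$ variables $\eta_{n1},\dots,\eta_{nn}$, such that

$$U_n(s)=\sqrt n\,\big(n^{-1}\#\{i:\eta_{ni}\le s\}-s\big)$$

converges to $B(s)$ uniformly on $[0,1]$, almost surely. The second is Bernstein's inequality: a binomial variable $N$ with mean $\mu$ satisfies

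$$\mathbf P\{|N-\mu|\ge y\}\le2\exp\big(-y^2/(2\mu+y)\big),\qquad y>0.$$

*Step 1: the approximation.* Since $F$ is continuous at 0, $P$ has no atom at the origin. It is therefore a mixture of uniform distributions on circles about 0. In particular, lines have measure zero and $F(0)=\frac12$.

Put $e(\theta)=(\cos2\pi\theta,\sin2\pi\theta)$. Take the $n$th sample to be $R_ie(\eta_{ni})$, $i\le n$, where the $R_i$ are independent copies of $|\xi|$, independent of the $\eta$'s. This is a sample from $P$, so the distribution of $T_n$ is unchanged.

Extend $U_n$ and $B$ to the line with period 1. The $i$th observation lies in $H_{e(\theta),0}$ exactly when $\eta_{ni}$ lies in $[\theta-\frac14,\theta+\frac14]$ modulo 1. Hence, almost surely and uniformly in $\theta$,

$$W_n(e(\theta),0)=U_n(\theta+\tfrac14)-U_n\big((\theta-\tfrac14)-\big)\ \to\ B(\theta+\tfrac14)-B(\theta-\tfrac14).$$

Call the limit $Z(e(\theta))$. The covariance of the increments of $B$ over two arcs is the length of their overlap minus the product of their lengths, which gives (3). The paths of $Z$ are continuous and odd: $Z(-u)=-Z(u)$.

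Now fix $a\ne0$. Let $A_u$ be the strip that is the symmetric difference of $\{x:u'x\ge0\}$ and $\{x:u'x\ge a/\sqrt n\}$. Then

$$W_n(u,a)=W_n(u,0)-\operatorname{sgn}(a)\sqrt n\,P_nA_u,\qquad \sqrt n\,PA_u=\sqrt n\,\big|F(a/\sqrt n)-\tfrac12\big|\to p_0|a|.$$

Cut $S$ into $n$ closed arcs of equal length. For each arc $I$, let $A_I^-$ be the intersection and $A_I^+$ the union of the strips $A_u$, $u\in I$. By the intermediate value theorem, a point of $A_I^+\setminus A_I^-$ lies on the boundary of $A_u$ for some $u\in I$. That boundary meets any circle about 0 in at most four points. As $u$ runs through $I$, each of these points sweeps out a fraction $1/n$ of the circle. Thus $P(A_I^+\setminus A_I^-)\le4/n$, and $\sqrt n\,PA_I^\pm\to p_0|a|$ uniformly in $I$.

The $2n$ counts $nP_nA_I^\pm$ are binomial, with means that are uniformly $O(\sqrt n)$. By Bernstein's inequality, the probability that any of them differs from its mean by $n^{1/3}$ or more is at most $4n\exp(-cn^{1/6})$, for some constant $c>0$. These bounds are summable. By the Borel-Cantelli lemma, $\sqrt n\,P_nA_I^\pm\to p_0|a|$ uniformly in $I$, almost surely. Since $A_I^-\subseteq A_u\subseteq A_I^+$ for $u\in I$, it follows that $W_n(u,a)\to Z(u)-p_0a$ uniformly in $u$, almost surely.

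Outside a single null set this holds for every rational $a$. Cover a bounded interval by a finite rational grid of mesh $\delta$. By monotonicity in $a$, the error in (4) on that interval is at most the largest error on the grid plus $p_0\delta$. This proves (4).

The rest of the proof is deterministic. Fix an outcome for which (4) holds.

*Step 2: the contact directions.* The function $m$ is continuous and $m(t)\le\max Z-p_0|t|$, so $m$ has a maximizer $\tau$. Put

$$C=m(\tau),\qquad r(u)=Z(u)-p_0u'\tau,\qquad K=\{u\in S:r(u)=C\}.$$

The function $r$ is continuous and odd, and its minimum is $C$. We claim:

(5) *Every open half circle meets $K$.*

If $C=0$, then $r$ is odd and nonnegative, so $r\equiv0$ and $K=S$. Suppose then that $C\ne0$ and that some open half circle misses $K$. Because $r$ is odd, at least one of its two endpoints lies outside $K$. Because $K$ is closed, a slight turn toward that endpoint gives a *closed* half circle $\{u:u'h\ge0\}$, with $h\in S$, that misses $K$. On it, $r>C+\delta$ for some $\delta>0$. Off it, $u'h<0$. In both cases $r(u)-\delta u'h>C$. By compactness of $S$ we get $m(\tau+\delta h/p_0)>C$, which is impossible. This proves (5).

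By (5), the open sets $\{h\in S:v'h>0\}$, $v\in K$, cover $S$. Choose $v_1,\dots,v_k\in K$ that give a finite subcover. The continuous function $\max_jv_j'h$ then has a positive minimum $\kappa$ on $S$, so

$$(6)\qquad \max_jv_j'h\ge\kappa|h|\quad\text{for all }h\in\mathbf R^2.$$

In particular,

$$m(t)\le\min_j\,[C-p_0v_j'(t-\tau)]\le C-p_0\kappa|t-\tau|,$$

so $\tau$ is the only maximizer. It is a measurable function of the path of $Z$, since it lies in a closed ball $Q$ exactly when $\max_Qm=\max m$.

*Step 3: the trap.* Fix $\varepsilon>0$. For each $j$, the maximizing property of $t_n$ and (4) give

$$W_n(v_j,v_j't_n)\ \ge\ \inf_uW_n(u,u't_n)\ \ge\ \inf_uW_n(u,u'\tau)\ \to\ C .$$

Since $v_j\in K$, (4) also gives

$$W_n(v_j,v_j'\tau+\varepsilon)\ \to\ C-p_0\varepsilon .$$

But $W_n(v_j,\cdot)$ is nonincreasing. So, for all large $n$,

$$v_j't_n<v_j'\tau+\varepsilon,\qquad j=1,\dots,k.$$

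By (6), $|t_n-\tau|<\varepsilon/\kappa$. Thus $\sqrt n\,T_n\to\tau$ almost surely for the constructed samples, and convergence in distribution follows. ∎

## Remarks

In Step 3 the approximation (4) is never evaluated at the estimator. It is used only at the arguments $u'\tau$ and $v_j'\tau+\varepsilon$. This is why no advance bound on $T_n$ is required: consistency and the $\sqrt n$ rate are consequences of the theorem. Step 2 applies to every continuous odd function, so no exceptional paths have to be ruled out by properties of the Gaussian law.

The marginal density need not be assumed continuous. Suppose that $P$ has a spherically symmetric density $p$, and that $p_0$ is defined as $\int p(0,y)\,dy$, assumed finite. With $R=|\xi|$, polar coordinates give $\mathbf E(1/R)=\pi p_0$ and, for $s>0$,

$$\frac{F(s)-\frac12}{s}=\mathbf E\,\frac{\arcsin\min(1,s/R)}{\pi s}.$$

The integrand is at most $1/(2R)$ and tends to $1/(\pi R)$ as $s\downarrow0$. Dominated convergence and symmetry give $F'(0)=p_0$. So (2) also covers this reading of Nolan's hypothesis.

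Step 2 is special to the plane, where the boundary of a half circle is a single antipodal pair. On the unit sphere in $\mathbf R^3$, consider the continuous odd function $z(u)=(1-|u_3|)\operatorname{Re}(u_1+iu_2)^3$. It equals $-1$ at three points of the equator that sum to zero, so $\min_u[z(u)-u't]\le-1$ for every $t$. Equality holds for all $t=(0,0,s)$ with $|s|\le1$. In three dimensions, therefore, continuity and oddness alone do not give a unique maximizer.

## Acknowledgements

The theorem is Nolan's, and so are the two ingredients of Step 2. She perturbs $\tau$ to show that $K$ lies in no open half circle, and she notes that an antipodal pair in $K$ forces $C=0$. Here they are combined to exclude closed half circles for every path. An inequality of the form (6) is used by Minsker and Shen (2024), together with a preliminary rate bound and a strong approximation over half spaces, to bound the diameter of the set of deepest points of a Gaussian sample. Since $m(t)=-\max_u|Z(u)-p_0u't|$, the linear decay of $m$ is also an instance of strong uniqueness in Chebyshev approximation (Newman and Shapiro 1963).

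Counting observations in half circles goes back to the tests of Hodges (1955) and Ajne (1968). The use of a grid, Bernstein's inequality and the Borel-Cantelli lemma in Step 1 follows Bahadur (1966). Step 3 adapts the standard argument for sample quantiles.
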